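\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\AAA}{\ensuremath{\mathcal{A}}}
\newcommand{\TT}{\ensuremath{\mathcal{T}}}
\newcommand{\CC}{\ensuremath{\mathcal{C}}}
\newcommand{\MP}{\ensuremath{\mathsf{MP}}}
\newcommand{\kWO}{\ensuremath{k\text{-}\mathsf{WO}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{For Fixed $k$ and Without Near-Ties, $\MP(\TT,\kWO)$ is Polynomial-Time Solvable for Tournaments of Bounded VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the median procedure when the input relations are tournaments (for example, linear orders) and the output is a weak order with a fixed number $k\ge 3$ of indifference classes.
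The number of voters is arbitrary, but we assume that there are no near-ties: every majority margin is at least a fixed fraction of the number of voters.
Under this assumption we determine the complexity for every hereditary class of input tournaments.
If the class misses some $2$-colorable tournament, then a median can be computed in polynomial time.
Otherwise the problem is NP-hard, even for one voter.
The same algorithm solves bipartite $0$-$1$ quadratic programs, and hence the cut norm problem and the Gale--Berlekamp game, exactly and in polynomial time on every class of $\pm1$ matrices that excludes a fixed submatrix.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ voters submits a binary relation on a set $\AAA$ of $m$ alternatives.
The median procedure~(\MP)~\cite{BM81} returns a relation from a prescribed output class that has the fewest disagreements with this profile.
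A disagreement is a voter together with an ordered pair that lies in exactly one of her relation and the output.

Our output class is \kWO, the class of \emph{$k$-chotomous weak orders}, that is, of ordered partitions of $\AAA$ into $k\le m$ non-empty indifference classes.
Our input relations are \emph{tournaments}: of any two distinct alternatives, the voter strictly prefers one.
We write $\MP(\TT,\kWO)$ for the problem of finding a median when all input relations belong to a class~$\TT$.
The following is known.
\begin{itemize}
\item For $k=2$, Chen~\cite{Chen26} computes a median by one minimum cut. This works for all complete input relations, and in particular for tournaments.
\item For every $k\ge3$, Zwicker~\cite{Zwicker18} shows that the corresponding problem on weighted tournaments is NP-hard. He traces the hardness to the cyclic component of the majority margins, and gives a polynomial-time algorithm when this component is zero. Chen~\cite{Chen26} notes that the case $k=3$ is NP-hard for linear orders.
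\item For $k=m$ and linear orders we obtain Kemeny's rule, which is NP-hard~\cite{BTT89}. Peters~\cite{Peters26} and Madarasi~\cite{Madarasi26} show that this holds even if three voters split two to one on every pair.
\end{itemize}
In applications, medians with a prescribed number of classes are computed by integer programming or sought by heuristics~\cite{RCCD26}.

In this paper we show that, for fixed $k$, hardness requires either large blocks of near-ties or very rich input relations.
Let $N(a,b)$ count the voters who strictly prefer $a$ to $b$, and let
\begin{align*}
 w(a,b)=\bigl(N(a,b)-N(b,a)\bigr)/n
\end{align*}
be the \emph{margin}.
For $0<\delta\le1$ and an integer $t\ge1$, we call $w$, and also the profile, \emph{$(\delta,t)$-decisive} if for all disjoint sets $S,S'$ of $t$ alternatives each there are $a\in S$ and $b\in S'$ with $|w(a,b)|\ge\delta$.
For instance, a single tournament is $(1,1)$-decisive.
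A profile in which every pairwise contest is won with at least $51\%$ of the votes is $(0.02,1)$-decisive.
Larger values of $t$ tolerate some ties.

A class of tournaments is \emph{hereditary} if it is closed under renaming and deleting alternatives.
A tournament is \emph{$2$-colorable} if its alternatives can be split into two sets on each of which it is transitive.
Fix $k\ge3$, $\delta$, $t$, and a hereditary class $\TT$.
We prove the following dichotomy for $\MP(\TT,\kWO)$ on $(\delta,t)$-decisive profiles (Theorem~\ref{thm:dichotomy}).
\begin{itemize}
\item If $\TT$ misses some $2$-colorable tournament, then the problem is polynomial-time solvable, with the number of voters being part of the input.
\item Otherwise it is NP-hard, already for one voter.
\end{itemize}
The first case contains the linear orders.
More generally, it contains every hereditary class with $2^{o(m^2)}$ members on $m$ alternatives, because at least $2^{\lfloor m^2/4\rfloor}$ tournaments are $2$-colorable.
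Majority cycles are allowed.
By the results listed above, neither decisiveness nor the bound on $k$ can be dropped unless $\mathrm P=\mathrm{NP}$.

The algorithm uses only that the input tournaments have bounded \emph{VC-dimension}.
This is the largest size of a \emph{shattered} set $S$, meaning that every subset of $S$ equals $\{b\in S: a\text{ beats }b\}$ for some alternative~$a$.
The degree of our polynomial is very large, and we show that the problem is W[1]-hard with respect to the VC-dimension (Theorem~\ref{thm:w1}).

The result also has a consequence outside voting.
Bipartite $0$-$1$ quadratic programming with a $\pm1$ matrix is NP-hard~\cite{RV08}.
Known exact algorithms require, for example, fixed rank or that few rows and columns cover all negative entries~\cite{PSK15}.
We show that excluding any one fixed submatrix suffices (Theorem~\ref{thm:matrices}).

To state the objective, we describe a weak order by an \emph{assignment} $f\colon\AAA\to[k]$ of \emph{labels}, where label $1$ is the top class.
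For an antisymmetric function $g\colon[k]^2\to\{-1,0,1\}$ and rational \emph{bonuses} $\theta(a,r)$, let
\begin{align}\label{eq:F}
 F(f)=\sum_{a\in\AAA}\theta(a,f(a))+\sum_{\{a,b\}\subseteq\AAA}w(a,b)\,g(f(a),f(b)).
\end{align}
Each summand is well defined since both $w$ and $g$ are antisymmetric.
On a set $\{a,b\}$, a voter has $0$, $1$, or $2$ disagreements with $f$, according to whether $f$ follows her preference, ties the two, or reverses it.
So for $\theta=0$ and $g(p,q)=\sgn(q-p)$, the total number of disagreements is $n\bigl(\binom m2-F(f)\bigr)$.
Unused labels do no harm: if we split a class into two parts, then one of the two orders of the parts does not decrease~$F$.
Hence it suffices to maximize $F$ over all assignments.

Our starting point is the method behind approximation schemes for dense problems~\cite{AKK99,GG06,KS09}: estimate from a sample how much each alternative gains from each label, settle the clear cases, and repeat.
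Those schemes may mislabel alternatives that are almost indifferent between two labels, which an exact algorithm cannot afford.
We make use of such alternatives instead.
If there are many of them, then relabeling some of them costs little, but by decisiveness it gives the other alternatives strong incentives.
An optimal solution must already agree with almost all of these incentives, and this lets us sharpen the estimates (Lemma~\ref{lem:tests}).
There are $O(\log m)$ rounds, and one round may have polynomially many branches.
We arrange the rounds so that the product of these numbers telescopes.

\section{Construction of the Estimates}\label{sec:estimates}

In this section and the next, $w\colon\AAA\times\AAA\to[-1,1]$ is any rational antisymmetric matrix with $m\ge 2$.
We write $w(a,P)=\sum_{b\in P}w(a,b)$.
A \emph{signed column} is a vector $\sigma w(\cdot,b)$ with $\sigma=\pm1$ and $b\in\AAA$.
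By antisymmetry, every row is a signed column.
Let $\CC$ be the convex hull of the signed columns.
It contains $\sum_b\zeta(b)w(\cdot,b)$ whenever $\sum_b|\zeta(b)|\le1$.

Given a function $s\colon(0,1]\to\mathbb N$, we call $w$ \emph{$s$-samplable} if the following holds for every $\eps$ and every probability distribution on the pairs $(\sigma,b)$.
There are $s(\eps)$ pairs in its support, repetitions allowed, such that the average of their signed columns is within $\eps$ of the expected signed column in every coordinate.

\begin{lemma}\label{lem:sample}
For every $d$ there is a function $s$ such that the margins of every profile of tournaments of VC-dimension at most $d$ are $s$-samplable. The function does not depend on $n$ or $m$.
\end{lemma}

\begin{proof}
Let $w_i$ be the margin matrix of voter $i$ alone, and draw $j$ pairs independently from the distribution.
On any $j$ pairs, the functions $(\sigma,b)\mapsto\sigma w_i(a,b)$ with $a\in\AAA$ have at most $\Pi=j+(j+1)^d$ different restrictions.
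Indeed, at most $j$ alternatives $a$ occur in the pairs, and the Sauer--Shelah lemma applies to the others.
By symmetrization and Massart's finite class bound~\cite[Chapter~26]{SB14}, the expected largest coordinate error of the sample average for $w_i$ is at most $2\sqrt{2\ln(2\Pi)/j}$.
Since $w$ is the average of the $w_i$, the triangle inequality gives the same bound for $w$.
The bound tends to $0$ as $j$ grows.
\end{proof}

From now on $w$ is $s$-samplable and $(\delta,t)$-decisive.
A \emph{constant} may depend on $k$, $\delta$, $t$, and $s$, and on nothing else.
Two vectors are \emph{$(\eps,\nu)$-far on $R\subseteq\AAA$} if they differ by more than $\eps$ in more than $\nu$ coordinates of~$R$.
The next lemma combines the sample compression argument of Moran and Yehudayoff~\cite{MY16} (see~\cite{HKS19} for real values) with Dudley's random choice of coordinates~\cite{Dudley78}.

\begin{lemma}\label{lem:packing}
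Let $\eps\in(0,1]$ be a constant and let $\nu>0$.
A family of vectors in $\CC$ that are pairwise $(\eps,\nu)$-far on $R$ has at most $(2+|R|/\nu)^{O(1)}$ members.
\end{lemma}

\begin{proof}
Let $\eta=\eps/8$ and $j=s(\eta)$, and consider a non-empty set $I\subseteq\AAA$.
For every tuple $(a_1,\dots,a_j)\in I^j$ and every pattern $(\lfloor v(a_1)/\eta\rfloor,\dots,\lfloor v(a_j)/\eta\rfloor)$ attained by a signed column $v$, select one signed column with this pattern.
The set $H$ of selected vectors has size at most $(4|I|/\eta)^j$.

We claim that every signed column $v$ is within $3\eta$ of the convex hull of $H$, in the maximum norm on~$I$.
Otherwise, separation gives $z\in\mathbb R^I$ with $\|z\|_1=1$ and $\langle z,v-v'\rangle>3\eta$ for all $v'\in H$.
The vector $\sum_{a\in I}z(a)w(a,\cdot)$ is a convex combination of signed columns with indices in $I$.
Sampling it gives $z'\in\mathbb R^I$ with $\|z'\|_1\le1$ and at most $j$ non-zero entries such that $|\langle z-z',v''\rangle|\le\eta$ for all signed columns $v''$.
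Some $v'\in H$ is within $\eta$ of $v$ on the support of $z'$.
Then $\langle z,v-v'\rangle\le3\eta$, a contradiction.

By convexity the claim extends to all $v\in\CC$.
Sampling once more, every $v\in\CC$ is within $4\eta$ on $I$ of an average of $j$ members of $H$.
Hence a family in $\CC$ in which every two members differ by more than $\eps$ somewhere in $I$ has at most $(4|I|/\eta)^{j^2}$ members.

Now take $M\ge2$ vectors that are pairwise $(\eps,\nu)$-far on $R$, so that $\nu<|R|$.
Let $I$ consist of $\lceil(2|R|/\nu)\ln M\rceil$ independent uniform draws from $R$.
Two given vectors are within $\eps$ on all of $I$ with probability at most $M^{-2}$, so some outcome distinguishes all pairs.
Thus $M=O\bigl((|R|/\nu)^{j^2}(\ln M)^{j^2}\bigr)$.
The lemma follows because $(\ln M)^{j^2}=O(\sqrt M)$.
\end{proof}

We describe our algorithm as one that may \emph{guess} positive integers.
Guessing $z$ has \emph{cost} $z+1$, and the cost of a sequence of guesses is the \emph{product} of their costs.
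The number of sequences of cost at most $\Gamma$ is at most
\begin{align}\label{eq:kraft}
 \Gamma^2\sum_{i\ge0}\Bigl(\sum_{z\ge2}z^{-2}\Bigr)^i<3\Gamma^2.
\end{align}
We say that an object can be \emph{computed at cost} $\Gamma$ if a polynomial-time procedure outputs it for some sequence of guesses of cost at most~$\Gamma$.
In the next lemma the procedure is given $w$ and $R$, but it does not know $v$, $\zeta$, or $\nu$.

\begin{lemma}\label{lem:guess}
Let $\eps\in(0,1]$ be a constant, $R\subseteq\AAA$, and $\nu>0$. Each of the following can be computed at cost $(2+|R|/\nu)^{O(1)}$.
\begin{enumerate}[(a)]
\item For any $v\in\CC$, a vector that is within $\eps$ of $v$ in all but at most $\nu$ coordinates of $R$.
\item For any $\zeta\colon R\to[-2,2]$ with at most $\nu$ non-zero entries, a vector that is within $\eps\nu$ of $\sum_{b\in R}\zeta(b)w(\cdot,b)$ in all coordinates of $\AAA$.
\end{enumerate}
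\end{lemma}

\begin{proof}
We may assume that $R\neq\emptyset$.

(a) Guess $z=\lceil|R|/\nu\rceil$.
List the polynomially many averages of $s(\eps/2)$ signed columns.
Greedily select a maximal subfamily whose members are pairwise $(\eps/2,|R|/z)$-far on $R$.
Some listed vector is within $\eps/2$ of $v$ everywhere, so by maximality some selected vector is as required.
Guess its index. Lemma~\ref{lem:packing} bounds the cost.

(b) We may assume that $\nu\le|R|$.
Guess $z=\lfloor|R|/\nu\rfloor$, and let $\nu'=|R|/z\in[\nu,2\nu]$ and $\eta=\eps/16$.
Greedily select a maximal set $I$ of alternatives whose rows are pairwise $(\eta,\eta\nu')$-far on $R$.
By Lemma~\ref{lem:packing}, $|I|\le(2+z)^{O(1)}$.
For every $a\in\AAA$, find $a'\in I$ whose row is not far from that of $a$.
The vector $v=\sum_b\zeta(b)w(\cdot,b)$ then satisfies $|v(a)-v(a')|\le2\eta\nu+4\eta\nu'\le6\eta\nu'$.
Since $v/(2\nu')\in\CC$, part~(a) with $I$, $1/2$, $\eta$ in place of $R$, $\nu$, $\eps$ approximates $v$ within $2\eta\nu'$ on all of~$I$.
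Use the value obtained for $a'$ as the value for $a$.
The error is at most $8\eta\nu'\le\eps\nu$.
\end{proof}

\section{Construction of the Median}\label{sec:median}

We now maximize \eqref{eq:F} for $k\ge2$ and arbitrary $g$ and $\theta$.
We may assume that the maximizer $f^*$ is unique.
To ensure this, let $q_0$ be a common denominator of the input numbers, and add $(r-1)k^{-i}/q_0$ to the bonus of the $i$th alternative for label $r$.
This adds pairwise different amounts from $[0,1/q_0)$ to the values of the assignments.

The \emph{score} of label $r$ for alternative $a$ under an assignment $f$ is
\begin{align*}
 \varphi_f(a,r)=\theta(a,r)+\sum_{b\in\AAA}w(a,b)\,g(r,f(b)).
\end{align*}
There are $\ell=k(k-1)$ ordered pairs $e=(p,q)$ of distinct labels.
For each of them let
\begin{align*}
 \Delta_e(r)=g(p,r)-g(q,r)\in\{-2,\dots,2\},
\end{align*}
and note that $\Delta_e(p)=\Delta_e(q)=g(p,q)$.
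Suppose that $f'$ arises from $f$ by moving a set $P\subseteq f^{-1}(p)$ to label $q$. Then
\begin{align}
 F(f')-F(f)&=\sum_{a\in P}\bigl(\varphi_f(a,q)-\varphi_f(a,p)\bigr),\label{eq:move}\\
 \varphi_{f'}(y,r)&=\varphi_f(y,r)+w(y,P)\,\Delta_e(r)\qquad\text{for all $y$ and $r$.}\label{eq:shift}
\end{align}
For \eqref{eq:move}, observe that the pairs inside $P$ contribute $0$ to the left side and $g(q,p)\sum_{a,b\in P}w(a,b)=0$ to the right side.
Equation~\eqref{eq:shift} follows from the antisymmetry of $g$.

For $e=(p,q)$, define the \emph{slack} $\mu_e$ and the sets of low slack by
\begin{align*}
 \mu_e(a)=\varphi_{f^*}(a,p)-\varphi_{f^*}(a,q),\qquad
 L_e(\lambda)=\{a: f^*(a)=p\text{ and }\mu_e(a)\le\lambda\}.
\end{align*}
By \eqref{eq:move} and uniqueness, $f^*(a)=p$ holds if and only if $\mu_{(p,q)}(a)>0$ for all $q\ne p$.
In particular, $L_e(0)=\emptyset$.
An \emph{$e$-error} of an assignment $f$ is an alternative $b$ with $\Delta_e(f(b))\ne\Delta_e(f^*(b))$.
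These are the only errors that matter if we use $f$ in place of $f^*$ to evaluate $\mu_e$.

\subsection{Tests}

We first show that many alternatives of low slack lead to an assignment with few $e$-errors.
The important point is that the number of errors is bounded in terms of the slack alone, although the estimates used may be much coarser.

\begin{lemma}\label{lem:tests}
There are constants $\gamma\in(0,1)$ and $u_0,J,K\ge1$ with the following property.
Let $e=(p,q)$, $\lambda\ge0$, $X=L_e(\lambda)$, and $u=|X|\ge u_0$.
Then there are $J$ assignments, called \emph{tests}, each obtained from $f^*$ by moving a subset of $X$ to label $q$, such that the following holds.
From any estimates of all scores under all tests with error at most $\gamma u/2$, an assignment with at most $K\lambda$ $e$-errors can be computed at cost $O(1)$.
\end{lemma}

\begin{proof}
Let $\gamma=\delta/(32tk^2)$ and $u_0=\lceil2/\gamma\rceil\ge4t$.
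Call an alternative $y$ \emph{bad} if fewer than $u/(2t)$ members $x\in X$ have $|w(y,x)|\ge\delta$, and \emph{good} otherwise.
Suppose that $t$ alternatives were bad.
Then more than $u/2-t\ge t$ further alternatives in $X$ would have absolute margin below $\delta$ against all of them, contrary to decisiveness.
So at most $t-1$ alternatives are bad.
For good $y$, either the positive or the negative entries of its row give a set $P\subseteq X$ with $|w(y,P)|\ge\delta u/(4t)$.

\emph{The tests.}
Let $\eta=\delta/(48t)$, and let $I$ be a maximal set of alternatives whose rows are pairwise $(\eta,\eta u)$-far on $X$.
By Lemma~\ref{lem:packing}, $|I|=O(1)$.
Every $y$ has a representative $y'\in I$ with $|w(y,P)-w(y',P)|\le3\eta u$ for all $P\subseteq X$.
For $y'\in I$, let $P_{y'}\subseteq X$ maximize $|w(y',P_{y'})|$.
Every good $y$ satisfies
\begin{align*}
 |w(y,P_{y'})|\ge\delta u/(4t)-6\eta u=4k^2\gamma u.
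\end{align*}
Connect $\emptyset$ to each $P_{y'}$ by a chain of subsets with $\lceil2/\gamma\rceil$ steps, each of which adds at most $\gamma u$ alternatives.
Every set in these chains, when moved to label $q$, defines a test.
By repeating tests we make their number a constant $J$.

\emph{Good alternatives have a clear choice in some test.}
The \emph{advantage} of label $r$ for $y$ in a test $f$ is
\begin{align*}
 \min\{\varphi_f(y,r)-\varphi_f(y,r'):\Delta_e(r')\ne\Delta_e(r)\},\qquad\text{where }\min\emptyset=\infty.
\end{align*}
Let $y$ be good, and consider the $k$ lines $\tau\mapsto\varphi_{f^*}(y,r)+\tau\Delta_e(r)$.
Lines of different slopes cross at no more than $\binom k2\le k^2/2-1$ values of $\tau$.
So between $0$ and $w(y,P_{y'})$ there is an open interval of length $8\gamma u$ without crossings.
For some set $P$ in the chain of $y'$, the value $w(y,P)$ is within $\gamma u$ of the midpoint of this interval.
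Different slopes differ by at least $1$.
By \eqref{eq:shift}, a label of highest score for $y$ in the test defined by $P$ therefore has advantage at least $3\gamma u$.

\emph{The output.}
For each $y$, select a test and a label with the largest estimated advantage, and let $\hat f(y)$ be this label.
For the $t-1$ alternatives for which this largest estimate is smallest, guess $f^*(y)$ and use it as $\hat f(y)$ instead.
Advantages are estimated within $\gamma u$.
So the largest estimate is at least $2\gamma u$ for all good alternatives, and hence for all alternatives whose label was not guessed.
For each of the latter, $\hat f(y)$ has true advantage at least $\gamma u$ in the selected test.

Group the $e$-errors $y$ of $\hat f$ by the selected test $f$ and by the labels $r'=f(y)$ and $r=\hat f(y)$.
Let $Q$ be one of these at most $Jk^2$ groups.
Since $\Delta_e(p)=\Delta_e(q)$, every $y\in Q$ has $\Delta_e(r')=\Delta_e(f^*(y))\ne\Delta_e(r)$.
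By \eqref{eq:move}, passing from $f^*$ to $f$ decreases $F$ by at most $\lambda u$.
Again by \eqref{eq:move}, moving $Q$ from $r'$ to $r$ then increases $F$ by at least $\gamma u|Q|$.
As $f^*$ is optimal, $|Q|\le\lambda/\gamma$.
So $K=\lceil Jk^2/\gamma\rceil$ works.
\end{proof}

\subsection{Pools}

For every $e=(p,q)$ the algorithm stores an integer $\pi_e\ge0$, which never increases, and an assignment $f_e$ with at most $\pi_e$ $e$-errors.
It can evaluate $h_e(a)=\varphi_{f_e}(a,p)-\varphi_{f_e}(a,q)$, and
\begin{align}\label{eq:residual}
 \mu_e-h_e=\sum_b\bigl(\Delta_e(f^*(b))-\Delta_e(f_e(b))\bigr)\,w(\cdot,b)\in4\pi_e\,\CC.
\end{align}
It also stores the set $D_e$ of all alternatives $a$ for which $h_e(a)>5\pi_e$ holds now or held at some earlier time.
This set only grows, and by \eqref{eq:residual},
\begin{align}\label{eq:D}
 \{a:\mu_e(a)>9\pi_e\}\subseteq D_e\subseteq\{a:\mu_e(a)>\pi_e\}.
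\end{align}
Let
\begin{align*}
 \lambda_e=\pi_e/(2K),\qquad \kappa_e=|L_e(\lambda_e)|,\qquad \beta_e=|L_e(9\pi_e)|\ge\kappa_e.
\end{align*}
We keep the pairs in an order $e_1,\dots,e_\ell$ with $\beta_{e_1}\ge\dots\ge\beta_{e_\ell}$, and put
\begin{align*}
 \nu_i=\max\{u_0,\kappa_{e_1},\dots,\kappa_{e_i}\}\qquad\text{for }0\le i\le\ell.
\end{align*}
The algorithm does not know the numbers $\kappa_e$, $\beta_e$, and $\nu_i$, but it can guess the order at constant cost.

The sets $D_e$ may leave too many labels open.
We therefore supplement $D_{e_i}$ by a set $T_i$, which is more precise but may contain some mistakes.
An alternative $a$ is \emph{$i$-settled at $p$} if for every $q\ne p$ either $a\in D_{(p,q)}$, or $(p,q)=e_j$ and $a\in T_j$ for some $j\le i$.
The \emph{pool} $R_i$ consists of the alternatives that are not $i$-settled at any label.
Thus $R_0\supseteq R_1\supseteq\dots\supseteq R_\ell$.
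Let $\eps_0=\gamma/(8\ell)$.
We call $T_i$ \emph{valid} if there is a set $Z_i$ of at most $\eps_0\nu_i$ exceptions such that every $a\notin Z_i$ satisfies the following.
\begin{itemize}
\item If $a\in T_i$, then $\mu_{e_i}(a)>0$.
\item If $a\in R_{i-1}$ and $\mu_{e_i}(a)>\lambda_{e_i}$, then $a\in T_i$.
\end{itemize}

\begin{lemma}\label{lem:pools}
Let $0\le i\le\ell$, let $T_1,\dots,T_i$ be valid, and let $Z=Z_1\cup\dots\cup Z_i$.
\begin{enumerate}[(a)]
\item If $a\notin Z$ is $i$-settled at $p$, then $f^*(a)=p$.
\item $|R_i|\le2\ell\nu_i+\sum_{j>i}\beta_{e_j}$.
\item If $i<\ell$, then a valid $T_{i+1}$ can be computed at cost $(2+\beta_{e_{i+1}}/\nu_{i+1})^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:D} and validity, $\mu_{(p,q)}(a)>0$ for all $q\ne p$.

(b) Let $a\in R_i\setminus Z$ and $p=f^*(a)$.
Some pair $e_j=(p,q)$ prevents $a$ from being $i$-settled at $p$.
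If $j>i$, then $a\notin D_{e_j}$ gives $a\in L_{e_j}(9\pi_{e_j})$.
If $j\le i$, then $a\in R_{j-1}\setminus T_j$ gives $a\in L_{e_j}(\lambda_{e_j})$, a set of size at most $\nu_i$.
Finally, $|Z|\le\ell\nu_i$.

(c) Let $e=e_{i+1}$.
We compute a vector $\tilde\mu$ that is within $\lambda_e/2$ of $\mu_e$ in all but at most $\eps_0\nu_{i+1}$ coordinates of $R_i$.
If $\pi_e=0$, take $\tilde\mu=h_e$.
Otherwise apply Lemma~\ref{lem:guess}(a) with accuracy $1/(16K)$ to $(\mu_e-h_e)/(4\pi_e)$, which lies in $\CC$ by \eqref{eq:residual}.
The set $T_{i+1}=\{a\in R_i:\tilde\mu(a)>\lambda_e/2\}$ is valid.
The cost is as claimed because $|R_i|\le2\ell\nu_{i+1}+\ell\beta_e$ by (b) and the order of the pairs.
\end{proof}

Suppose now that $T_1,\dots,T_\ell$ are valid, and let $Z=Z_1\cup\dots\cup Z_\ell$.
Let $\bar f$ give every alternative outside $R_\ell$ a label at which it is $\ell$-settled, and every alternative in $R_\ell$ label $1$.
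By Lemma~\ref{lem:pools},
\begin{align}\label{eq:fbar}
 \bar f=f^*\text{ outside }R_\ell\cup Z,\qquad |R_\ell|\le2\ell\nu_\ell,\qquad |Z|\le\gamma\nu_\ell/8.
\end{align}

\begin{lemma}\label{lem:halve}
If $T_1,\dots,T_\ell$ are valid and $\kappa_e=\nu_\ell$, then an assignment with at most $\lfloor\pi_e/2\rfloor$ $e$-errors can be computed at cost $(2\beta_e/\kappa_e)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $e=(p,q)$, $X=L_e(\lambda_e)$, and $u=|X|=\nu_\ell\ge u_0$.
Since $K\lambda_e=\pi_e/2$, it suffices to supply the estimates required by Lemma~\ref{lem:tests}.
The algorithm can compute
\begin{align*}
 R=R_\ell\cup\{a\notin D_e:\bar f(a)=p\}.
\end{align*}
By \eqref{eq:D} and \eqref{eq:fbar}, we have $X\setminus Z\subseteq R\subseteq R_\ell\cup Z\cup L_e(9\pi_e)$.
In particular, $|R|=O(\beta_e)$.

For a test $f$ and a label $r$, let $\zeta(b)=g(r,f(b))-g(r,\bar f(b))$. Then
\begin{align*}
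 \varphi_f(\cdot,r)=\varphi_{\bar f}(\cdot,r)+\sum_{b\notin Z}\zeta(b)w(\cdot,b)+\sum_{b\in Z}\zeta(b)w(\cdot,b).
\end{align*}
The first term is known.
The last term has absolute value at most $2|Z|\le\gamma u/4$ in every coordinate.
The non-zero coefficients of the middle term belong to $(R_\ell\cup X)\setminus Z$, a subset of $R$ of size at most $3\ell u$.
So Lemma~\ref{lem:guess}(b), with $\nu=3\ell u$ and accuracy $\gamma/(12\ell)$, estimates the middle term within $\gamma u/4$ at cost $(2\beta_e/u)^{O(1)}$.
We do this for each of the $Jk$ choices of $f$ and $r$.
\end{proof}

\subsection{Rounds}

The algorithm proceeds as follows.
\begin{enumerate}
\item For all $e$, set $\pi_e=m$ and choose $f_e$ arbitrarily. Guess the order of the pairs, and compute $T_1,\dots,T_\ell$ in turn by Lemma~\ref{lem:pools}(c).
\item Guess whether $\nu_\ell=u_0$. If so, then by \eqref{eq:fbar} the assignments $\bar f$ and $f^*$ differ on $O(1)$ alternatives. Guess these alternatives and their labels, output the result, and stop.
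\item Otherwise, guess a position $j$ such that $e=e_j$ has $\kappa_e=\nu_\ell$. Replace $f_e$ by the assignment from Lemma~\ref{lem:halve}, replace $\pi_e$ by $\lfloor\pi_e/2\rfloor$, and update $D_e$.
\item Keep $e_1,\dots,e_{j-1}$ and $T_1,\dots,T_{j-1}$. Guess the new order of the remaining pairs, recompute $T_j,\dots,T_\ell$ in turn by Lemma~\ref{lem:pools}(c), and return to Step~2.
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix $k\ge 2$, $\delta$, $t$, and $s$.
Given a rational antisymmetric matrix $w$ with entries in $[-1,1]$ that is $s$-samplable and $(\delta,t)$-decisive, an antisymmetric $g\colon[k]^2\to\{-1,0,1\}$, and rational bonuses $\theta$, a maximizer of \eqref{eq:F} can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Consider the run in which all guesses are correct, and call one execution of Steps~2--4 a \emph{round}.

We first justify Step~4.
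Step~3 does not increase $\beta_e$ or $\kappa_e$, and it does not affect these numbers for any other pair.
Hence the first $j-1$ pairs can keep their positions.
For $i<j$, the numbers $\lambda_{e_i}$ and $\nu_i$ are unchanged and the pool $R_{i-1}$ can only shrink.
So $T_i$ remains valid.

The pair $e$ selected in Step~3 has $\kappa_e>0$, and therefore $\pi_e\ge1$.
Thus there are at most $\ell(1+\log_2m)$ rounds, after which the run outputs $f^*$.

It remains to bound the cost.
Step~1 and the final execution of Step~2 cost $m^{O(1)}$.
Consider a round, and let primes denote the values at its end.
For every $i\ge j$ we have $\nu_i'\le\nu_i=\kappa_e$ and $\beta'_{e_i'}\le\beta_e$. Hence
\begin{align*}
 \frac{\beta'_{e_i'}}{\nu_i'}\le\frac{\beta_e}{\kappa_e}\cdot\frac{\nu_i}{\nu_i'},
\end{align*}
and both factors on the right are at least $1$.
For $i<j$ we have $\nu'_i=\nu_i$.
By Lemmas~\ref{lem:pools} and~\ref{lem:halve}, there is a constant $C$ such that every round costs at most
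\begin{align*}
 \Bigl(2\cdot\frac{\beta_e}{\kappa_e}\cdot\prod_{i=1}^{\ell}\frac{\nu_i}{\nu_i'}\Bigr)^{C}.
\end{align*}

We multiply this over all rounds.
The factors $2$ contribute $m^{O(1)}$.
For each position $i$, the factors $\nu_i/\nu_i'$ telescope to at most $m$.
Finally, fix a pair $e$, and let $\beta^{(r)}$ and $\kappa^{(r)}$ be its values at the start of the $r$th round in which it is selected.
These values lie between $1$ and $m$.
Each such round at least halves $\pi_e$, so for $c=\lceil\log_2(18K)\rceil$ we have $\beta^{(r+c)}\le\kappa^{(r)}$.
Therefore $\prod_r\beta^{(r)}/\kappa^{(r)}\le m^c$.

So the correct run has cost at most some $\Gamma=m^{O(1)}$.
We try all sequences of guesses of cost at most $\Gamma$, abort a run if a guess is out of range or the sequence is exhausted, and return the best assignment found.
By \eqref{eq:kraft} there are polynomially many runs.
Each has $O(\log m)$ guesses and takes polynomial time.
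\end{proof}

\section{Construction of Tournaments from Matrices}\label{sec:matrices}

In this section $g(p,q)=\sgn(q-p)$ and $k\ge3$.
A \emph{bipartite program} is given by a matrix $B\in\{-1,1\}^{X\times Y}$, where $X$ and $Y$ are disjoint, and by rational coefficients $\alpha_a$.
The task is to maximize
\begin{align}\label{eq:program}
 \sum_{x\in X,\,y\in Y}B(x,y)\,\xi_x\xi_y+\sum_{a\in X\cup Y}\alpha_a\xi_a\qquad\text{over }\xi\in\{0,1\}^{X\cup Y}.
\end{align}
Let $T_B$ be a tournament on $X\cup Y$ that is transitive on $X$ and on $Y$ and has $w(x,y)=-B(x,y)$.
We encode $\xi$ as an assignment: $a$ receives label $2$ if $\xi_a=1$, the rest of $X$ receives label $1$, and the rest of $Y$ receives label $3$.
Then $g(f(x),f(y))=1-\xi_x\xi_y$.
So, up to an additive term independent of $\xi$, the pairs of $T_B$ contribute the following to $F$:
\begin{align}\label{eq:core}
 \sum_{x,y}B(x,y)\,\xi_x\xi_y-\sum_{x}w(x,X)\,\xi_x+\sum_{y}w(y,Y)\,\xi_y.
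\end{align}

\begin{theorem}\label{thm:matrices}
Fix a $\pm1$ matrix $H$.
Bipartite programs are polynomial-time solvable if no submatrix of $B$ equals $H$ up to permuting rows and columns.
In particular, for such $B$ one can compute in polynomial time the cut norm $\max_{P\subseteq X,\,Q\subseteq Y}|\sum_{x\in P,\,y\in Q}B(x,y)|$ and the Gale--Berlekamp value $\max\sigma^{\mathsf T}B\tau$ over $\pm1$ vectors $\sigma,\tau$.
\end{theorem}

\begin{proof}
Let $H$ have at most $h$ rows and at most $h$ columns.
If the rows of $B$ attained all sign patterns on some $2h$ columns, then each pattern on $h$ of them would occur at least $h$ times, and $B$ would contain $H$.
The same holds with rows and columns exchanged.
Now suppose that a set of $j$ alternatives inside $X$ or inside $Y$ is shattered in $T_B$.
Its own side yields at most $j+1$ subsets, and by the Sauer--Shelah lemma the other side yields at most $(j+1)^{2h}$.
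So $j$ is bounded in terms of $h$, and so is the VC-dimension of $T_B$.

By Lemma~\ref{lem:sample}, Theorem~\ref{thm:main} applies with $k=3$ and $\delta=t=1$.
Use large negative bonuses to exclude label $3$ on $X$ and label $1$ on $Y$, and use the bonuses for label $2$ to turn \eqref{eq:core} into \eqref{eq:program}.
For the cut norm, solve the programs for $B$ and $-B$ with $\alpha=0$.
For the Gale--Berlekamp value, substitute $\sigma_x=2\xi_x-1$ and $\tau_y=2\xi_y-1$.
\end{proof}

For hardness we have to manage without bonuses.
Call a bipartite program \emph{even} if all $\alpha_a$ are even integers written in unary.
Solving even programs is NP-hard.
Indeed, computing the Gale--Berlekamp value of a $\pm1$ matrix is NP-hard~\cite{RV08}.
Taking four copies of every row and every column multiplies this value by $16$ and makes all row and column sums divisible by~$4$.
After the substitution above and division by $4$, each $\alpha_a$ is minus one half of such a sum.

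Consider an even program.
We may assume that $|X|$ and $|Y|$ are odd, since we can add a row or column whose variable is forced to $0$ by a large negative coefficient.
Then the numbers $\alpha'_x=\alpha_x+w(x,X)$ and $\alpha'_y=\alpha_y-w(y,Y)$ are even.
Let $\Phi=\sum_a|\alpha'_a|/2$, and let $M$ be the least odd integer greater than $4k^3(|X|+|Y|+\Phi)$.
We extend $T_B$ as follows.
\begin{itemize}
\item Add $k$ blocks $G_1,\dots,G_k$ of $M$ \emph{anchors} each. Within a block, number the anchors modulo $M$, and let $i$ beat $i+1,\dots,i+(M-1)/2$. Color the anchors $0,\dots,(M-1)/2$ red and the others blue. Color $X$ red and $Y$ blue.
\item Direct all remaining arcs from left to right in the sequence $G_1,X,G_2,Y,G_3,\dots,G_k$.
\item For each $a\in X\cup Y$, reverse the arcs between $a$ and $|\alpha'_a|/2$ consecutive anchors of the opposite color, using no anchor twice. Take them from $G_2$ if $\alpha'_a>0$. If $\alpha'_a<0$, take them from $G_1$ for $a\in X$ and from $G_3$ for $a\in Y$.
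\end{itemize}
Both color classes are transitive, so the resulting tournament is $2$-colorable.

\begin{lemma}\label{lem:anchors}
For this tournament and $\theta=0$, the maximum of $F$ equals the maximum of \eqref{eq:program} plus a number computable in polynomial time.
\end{lemma}

\begin{proof}
We first show that every optimal assignment gives label $j$ to all of $G_j$, for every $j$.
Consider an assignment with $z>0$ misplaced anchors.
Let $n_p$ be the number of anchors with label $p$.
Call an arc between anchors \emph{backward} if its winner has a larger label than its loser.
Compared with the intended placement, the pairs of anchors lose
\begin{align*}
 \Lambda=\tfrac12\sum_p(n_p-M)^2+2\cdot(\text{number of backward arcs}).
\end{align*}
Let $p_j$ be a most frequent label in $G_j$, let $r_j$ count the anchors of $G_j$ with other labels, and let $r=\sum_jr_j$.
At least $r_j/2$ of these anchors have labels on the same side of $p_j$.
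Separate the anchors of $G_j$ on that side from the rest of $G_j$, which has at least $M/k$ members.
Inside $G_j$ every anchor wins as often as it loses, so half of the arcs across this cut are backward.
This gives $\Lambda\ge rM/(2k)$.
There are three cases.
\begin{itemize}
\item If $p_j=j$ for all $j$, then $z=r$ and $\Lambda\ge zM/(2k)$.
\item If $p_i>p_j$ for some $i<j$, then $\Lambda\ge2M^2/k^2$.
\item Otherwise some label $p$ is not among $p_1,\dots,p_k$, so $n_p\le r$. If $r\ge M/2$, then $\Lambda\ge M^2/(4k)$. If $r<M/2$, then $\Lambda\ge M^2/8$.
\end{itemize}
Since $z\le kM$, we have $\Lambda\ge zM/(2k^3)$ in all cases.
Restoring the anchors changes the contribution of the other pairs by at most $2z(|X|+|Y|)<\Lambda$.
So the assignment was not optimal.

Now let the anchors be in place.
Suppose that some $x\in X$ has a label outside $\{1,2\}$, or some $y\in Y$ has a label outside $\{2,3\}$.
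Move it to the nearest of its two intended labels.
Without the reversals, this gains at least $M$ on its pairs with anchors.
The reversals and the pairs inside $X\cup Y$ change the gain by at most $4\Phi+2(|X|+|Y|)<M$.
Hence every optimal assignment encodes a vector $\xi$.

For such assignments, the pairs involving anchors contribute an amount independent of $\xi$ before the reversals.
Up to terms independent of $\xi$, a reversal between $a$ and $G_2$ adds $2\xi_a$, and a reversal between $a$ and $G_1$ or $G_3$ adds $-2\xi_a$.
Altogether the reversals add $\sum_a\alpha'_a\xi_a$ to \eqref{eq:core}, which gives \eqref{eq:program}.
\end{proof}

We can now prove the dichotomy.
Membership in $\TT$ and decisiveness are promises on the input.
The link between $2$-colorable tournaments and forbidden bipartite patterns, which we reprove in the first part, goes back to Fox, Gishboliner, Shapira, and Yuster~\cite{FGSY19}.

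\begin{theorem}\label{thm:dichotomy}
Fix $k\ge3$, $0<\delta\le1$, $t\ge1$, and a hereditary class $\TT$ of tournaments.
If some $2$-colorable tournament is not in $\TT$, then $\MP(\TT,\kWO)$ is polynomial-time solvable on $(\delta,t)$-decisive profiles with any number of voters.
Otherwise it is NP-hard on these profiles, even for one voter.
\end{theorem}

\begin{proof}
Let $H\notin\TT$ be $2$-colorable.
By enlarging $H$ we may assume that both color classes have size~$h$.
Let $c=2^h$ and $j=h2^c$.
We claim that every tournament in $\TT$ has VC-dimension less than $2^j$.
Recall that any $2^i$ alternatives of a tournament contain a transitive set of size $i$.

Suppose that a set of size $2^j$ is shattered, and take a transitive subset $S$ of size $j$.
For every subset of $S$, at least $2^{2^j-j}>j$ alternatives beat exactly this part of $S$, and one of them lies outside~$S$.
Cut $S$ into $h$ consecutive segments of size $2^c$, and name the members of each segment by the subsets of~$[c]$.
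For $i\in[c]$, choose $y_i\notin S$ that beats exactly those members of $S$ whose name contains $i$.
The $y_i$ are distinct, so $h$ of them form a transitive set.
Each segment realizes every pattern of arcs to these $h$ alternatives.
Choosing one suitable member from each segment yields a copy of $H$, a contradiction.

The first statement now follows from Lemma~\ref{lem:sample} and Theorem~\ref{thm:main}.
The second follows from Lemma~\ref{lem:anchors}, since a single tournament is $(\delta,t)$-decisive.
\end{proof}

Finally, we show that the VC-dimension cannot be removed from the exponent unless $\mathrm{FPT}=\mathrm{W[1]}$.
We use the standard device of encoding edges as sums of vertex numbers; compare~\cite{JKMS13}.

\begin{theorem}\label{thm:w1}
For every fixed $k\ge3$, finding a median $k$-chotomous weak order of a single tournament is W[1]-hard when parameterized by the VC-dimension of the tournament.
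\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique}, which asks for a clique with one vertex in each of the classes $V_1,\dots,V_h$ of a graph and is W[1]-hard with respect to $h$~\cite{FHRV09}.
We may assume that every two classes are joined by an edge.
Number the vertices $1,\dots,n_0$, and let $c(v)=4(v+(2n_0+1)v^2)$.
The sum $c(v)+c(v')$ determines $v+v'$ and $v^2+v'^2$, and hence $\{v,v'\}$.

Introduce variables $x_i$ with domain $\{c(v):v\in V_i\}$.
For $i<j$, introduce a variable $x_{ij}$ whose domain consists of the numbers $-c(v)-c(v')$ for the edges $vv'$ between $V_i$ and $V_j$.
Add a variable $x_0$ whose domain consists of the multiples of $4$ in a sufficiently large polynomial range.
Let $\rho$ be the number of variables and $\Sigma$ their sum.
A clique exists if and only if the equations
\begin{align*}
 \Sigma=0\qquad\text{and}\qquad\Sigma-2(x_i+x_j+x_{ij})=0\quad\text{for all }i<j
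\end{align*}
have a solution within the domains. All coefficients of these equations are $\pm1$.

Let $U$ be the $2^\rho\times\rho$ matrix whose rows are all sign vectors, so that $\|Ux\|^2=2^\rho\|x\|^2$.
Introduce a vector $y$ with one variable for each row of $U$.
Its domain is $\{0\}$ if the row belongs to one of the equations, and otherwise consists of the multiples of $4$ in a sufficiently large polynomial range.
Then
\begin{align*}
 y^{\mathsf T}Ux-\tfrac12\|y\|^2-2^{\rho-1}\|x\|^2=-\tfrac12\|y-Ux\|^2
\end{align*}
has maximum $0$ over the domains if and only if a clique exists.

Now let each variable range over all integers between the extremes of its domain.
On the left side, replace its square by the piecewise linear interpolation of the square through the points of the domain.
The interpolation is strictly larger than the square outside the domain, so the equivalence is preserved.
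It is also convex, and its slopes are multiples of $4$.
Write each variable as its least value plus a sum of $0$-$1$ variables, one for each unit step.
Give these variables, as linear coefficients, the successive increments of the concave term of the original variable.
Since the increments are non-increasing, the best choice with a given sum reproduces that term up to an additive constant.
Expanding $y^{\mathsf T}Ux$ adds further linear coefficients, all divisible by $4$.

We obtain an even program whose matrix has at most $\rho$ different rows and $2^\rho$ different columns.
Apply Lemma~\ref{lem:anchors}, keeping equal rows and equal columns consecutive.
In the resulting tournament, each alternative beats a union of $O(2^\rho)$ intervals of the sequence $G_1,X,G_2,Y,G_3,\dots,G_k$.
So its VC-dimension is $O(2^\rho)$, which depends only on $h$.
The reduction takes time $2^{O(\rho)}n_0^{O(1)}$.
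\end{proof}

\end{document}
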